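# One Job Behind the Oracle: The Limits of Anytime Guarantees for Contextual Queueing Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual queueing bandits, a learner schedules jobs whose service rates are unknown logistic functions of job-server features. Bae and Lee showed that, under capacity slack, their algorithm WISE has expected excess queue length $\widetilde O(t^{-1/2})$ over an oracle in each late round $t$. We determine how far this can be strengthened to a guarantee for all late rounds at once. Call the realized excess queue length the *lag*. We give a two-server example on which the lag of WISE is almost surely unbounded. We then show that the best possible eventual lag is exactly one job, and attain it with an algorithm that keeps the $\widetilde O(t^{-1/2})$ rate under the same assumptions. The answer becomes exactly two jobs if the guarantee must be uniform over instances, or if there is a continuum of servers. For every $j\ge2$, the minimax probability of ever falling $j$ jobs behind after round $t$ is $t^{1-j/2}$ up to logarithmic factors. The analysis bounds the lag by a maximum matching between rounds and jobs, and identifies a subspace in which optimal service supplies the information needed to sustain it.

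## 1 Introduction

Computing platforms and language model services must assign jobs to servers before they know how well each server handles each job. They run for a long time, and their users experience a single sample path of the queue.

Queueing bandits measure the cost of this uncertainty by *queue length regret*: the expected difference, in a given round, between the queue of the learner and that of an oracle (Krishnasamy et al., 2021).

Contextual queueing bandits (CQB) give each job its own features. Bae, Kang and Lee (2026) proved regret $\widetilde O(t^{-1/4})$, and Bae, Son and Lee (2026) obtained this rate without knowing the horizon. Bae and Lee (2026a) reached $\widetilde O(t^{-1/2})$ for a known horizon. The WISE algorithm of Bae and Lee (2026b) attains $\widetilde O(t^{-1/2})$ in every sufficiently late round, under capacity slack and with no covariance lower bound. Their lower bounds show that the exponent $1/2$ is optimal.

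These bounds control an expectation in one round, and they are not summable over rounds. They leave three questions open. First, does WISE stay within a bounded number of jobs of the oracle? Second, what is the smallest such number for any algorithm? Third, how quickly can such a guarantee take effect?

We answer all three. Let $L(t)$ be the learner's queue length minus the oracle's, and call $L_\infty=\limsup_tL(t)$ the *eventual lag*.

- WISE has $L_\infty=\infty$ almost surely on an instance with one context and two servers. No algorithm can guarantee $L_\infty\le0$ (Theorem 7).
- A new anytime algorithm, PIPS (Pessimistic Indices with a Preferred Subspace), has $L_\infty\le1$ almost surely on every instance satisfying the assumptions of Bae and Lee (2026b). Its regret is still $\widetilde O(t^{-1/2})$ (Theorem 5).
- The minimax value of $\mathbb P(L(t)\ge j)$ is $\widetilde\Theta(t^{-j/2})$. For $j\ge2$, that of $\mathbb P(\sup_{s\ge t}L(s)\ge j)$ is $\widetilde\Theta(t^{1-j/2})$. Hence two is the smallest lag that can be guaranteed uniformly over instances (Theorems 5 and 6).
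- With a continuum of servers, the optimal eventual lag is two, even instance by instance (Theorems 5 and 8).

Two ideas drive the upper bound. First, WISE serves the most uncertain candidate first, whereas we move uncertain jobs toward the back of the queue. König's theorem then shows that each unit of lag needs both its own round and its own job. Second, we restrict ordinary service to a subspace of least dimension that contains a best feature for almost every context. Estimation inside this subspace has no logarithmic loss, which is what separates one job from two.

## 2 Problem Setting

### 2.1 Queueing System and Lag

We use the model of Bae and Lee (2026b). There are $K$ servers and one queue, initially empty, whose length at the start of round $t$ is $Q(t)$. If $Q(t)>0$, the learner picks a waiting job with context $x$ and a server $k$. The job departs if $U_t\le p(x,k)$, where the $U_t$ are i.i.d. uniform on $(0,1)$ and
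$$p(x,k)=\mu(\langle\phi(x,k),\theta^*\rangle),\qquad \mu(z)=(1+e^{-z})^{-1}.$$
The feature map $\phi$ is known and $\theta^*\in\mathbb R^d$ is not. The learner sees whether the job departs, but does not see $U_t$. After service, a job with context $X_t\sim\mathcal D$ arrives with probability $\lambda$. Arrival indicators, contexts and the $U_t$ are mutually independent, and $\mathcal D$ is unknown.

The oracle receives the same arrivals and the same $U_t$. It serves a pair with the largest $p(x,k)$ in its own queue, which has length $Q^*(t)$. The lag is $L(t)=Q(t)-Q^*(t)$, and the queue length regret is $R_t=\mathbb E[L(t)]$. Write $p^*(x)=\max_kp(x,k)$, and let $Z^*(x)$ be the set of servers attaining this maximum.

### 2.2 Assumptions

**Assumption 1.** All features satisfy $\|\phi(x,k)\|\le1$, and $\theta^*\in\mathcal B=\{\theta:\|\theta\|\le S\}$ for a known $S$. We set $\kappa=1/\dot\mu(S)$ and $\underline p=\mu(-S)$.

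**Assumption 2 (Capacity slack).** For some $\epsilon>0$, $\lambda\,\mathbb E[1/p^*(X)]\le1-\epsilon$.

**Remark 3.** Unlike $R_t$, the law of $L(t)$ depends on how the queues are coupled. All our statements use the coupling above, which is the one in the proofs and simulations of Bae and Lee (2026b).

## 3 Challenges and Main Ideas

### 3.1 Why Counting Errors Is Not Enough

Call a round a *miss* if the learner fails although the best pair in its queue would have succeeded. The policy-switching argument of Bae, Kang and Lee (2026) charges each unit of lag to a miss.

Without a covariance lower bound, counting misses cannot give a uniform guarantee. A context of probability $1/t$ may have features in an unexplored direction. With constant probability it first appears in $[t,2t]$, and this one job can cause many misses in a row.

### 3.2 Pessimistic Priorities and a Matching Bound

A *busy period* is a maximal run of rounds in which the learner's queue is nonempty. Number its rounds $1,2,\dots$. Let job $0$ be the job that starts it, and let job $a\ge1$ be the job, if any, that arrives in round $a$.

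**Lemma 4.** Suppose that, before round $u$ of a busy period, the learner serves jobs in a fixed priority order $\succeq$ and always attempts job $a$ on one server, of rate $p_a$. Let $p_a^*$ be the best rate for job $a$. Among the jobs that arrive before round $u$, set
$$l_a=\min_{b\succeq a}p_b,\qquad I_a=(l_a,\,p_a^*].$$
Join round $i<u$ to job $a$ if $U_i\in I_a$. Then the lag at the start of round $u$ is at most the size of a maximum matching in this bipartite graph.

If jobs are ranked by lower confidence bounds on $p_a$, then $l_a$ is at least the lower bound of job $a$. The uncertainty of one job therefore does not widen the interval of another. A matching of size $j$ involves $j$ independent contexts and $j$ independent uniforms. Its probability is thus governed by the $j$th power of the *mean* confidence width, and this mean can be made $\widetilde O(t^{-1/2})$ with no covariance assumption.

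### 3.3 Learning in a Minimal Subspace

The resulting bound $\widetilde O(t^{-j/2})$ is summable for $j=3$ but not for $j=2$. To handle $j=2$, we use that the instance is fixed. If estimation errors have order exactly $t^{-1/2}$, two rates at distance $y$ are confused for about $y^{-2}$ rounds. In each such round, a double miss has probability of order $y^2$. The total is bounded uniformly in $y$.

An extra logarithm in the estimation error would break this calculation, and in unexplored directions the error can be far larger. We therefore identify a subspace $H$ of least dimension that contains a best feature for almost every context. By minimality, a nearly optimal rule with features in $H$ must excite every direction of $H$.

## 4 Algorithm

PIPS learns from the first round of each busy period. Let $x_n$, $\phi_n$ and $D_n$ be the context, feature and outcome in the first round of period $n$. The $x_n$ are i.i.d. from $\mathcal D$. Let $\hat\theta_n$ minimize, over $\mathcal B$, the logistic loss of $(\phi_i,D_i)_{i<n}$ plus $\|\theta\|^2/2$. Set
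$$V_n=\kappa I+\sum_{i<n}\phi_i\phi_i^\top,\quad \Lambda_n=\log(n+2),\quad \beta_n=\kappa(\sqrt d+S)\Lambda_n,\quad \tau_n=\Lambda_n^2/\sqrt n .$$

Let $\mathcal C_n=\{\theta\in\mathcal B:\|\theta-\hat\theta_n\|_{V_n}\le\beta_n\}$, and define $\mathcal C_n^+$ with radius $5\beta_n$. Let $Z_n(x)$ and $Z_n^+(x)$ contain the servers that are best for $x$ under some parameter in $\mathcal C_n$ and $\mathcal C_n^+$, respectively. The widths are
$$w_n(x,k)=\max\{\tau_n,\;10\beta_n\|\phi(x,k)\|_{V_n^{-1}}\},\qquad w_n(x)=\max_{k\in Z_n^+(x)}w_n(x,k).$$
Throughout, $N$ is the largest power of two with $N\le n$.

**Regular rule.** This rule is fixed during periods $N,\dots,2N-1$.

1. Among the sequences $(k_i)_{i<N}$ with $k_i\in Z_N(x_i)$, take the lexicographically first one that minimizes the dimension of $\operatorname{span}\{\phi(x_i,k_i):i<N\}$. Call this span $H_N$.
2. Let $\check\theta_N$ minimize, over $\mathcal C_N$, the logistic loss of those $(\phi_i,D_i)$ with $N/2\le i<N$ whose job was assigned by the regular rule.
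3. Given $x$, keep the servers in $Z_N(x)$ whose features lie in $H_N$. If there are none, keep all of $Z_N(x)$. Assign the kept server $k$ maximizing $\langle\phi(x,k),\check\theta_N\rangle$, with *index* $\iota=\langle\phi(x,k),\check\theta_N\rangle-w_N(x,k)$.

**Algorithm 1: PIPS in busy period $n$.**

1. With probability $n^{-2/3}/2$, assign the first job a uniformly random server. Otherwise, with probability $\Lambda_n^{-6}\tau_n/w_n(x_n)$, assign it a widest server in $Z_n^+(x_n)$. In these two cases the job is an *explorer*, with index $\langle\phi(x_n,k),\hat\theta_n\rangle-w_n(x_n,k)$.
2. Assign every job that is not an explorer by the regular rule.
3. In each round, serve the waiting job of largest index on its assigned server. Break ties by arrival time.
4. If the period has not ended after $\lceil\Lambda_n^2\rceil$ rounds, use the rescue rule until it ends.

**Rescue rule.** In its $u$th round, compute $V_u$, $\hat\theta_u$ and $\beta_u$ by the formulas above, using only the $u-1$ earlier attempts of this rescue. Serve the oldest job on a server maximizing $\langle\phi,\hat\theta_u\rangle+\beta_u\|\phi\|_{V_u^{-1}}$.

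PIPS does not need $\epsilon$, $\lambda$, $\mathcal D$ or a horizon. The estimator, the choice of a widest candidate and the use of arrivals to an empty queue as fresh samples come from Bae and Lee (2026b).

## 5 Main Results

### 5.1 Upper Bound

**Theorem 5.** Under Assumptions 1 and 2, PIPS satisfies the following.

(i) $L_\infty\le1$ almost surely.

(ii) There are constants $C_j$, depending only on $j,d,S,\lambda,\epsilon$, such that for all $t\ge2$,
$$\mathbb P(L(t)\ge j)\le C_j\,t^{-j/2}\log^{11j}t\qquad(j\ge1),$$
$$\mathbb P\Big(\sup_{s\ge t}L(s)\ge j\Big)\le C_j\,t^{1-j/2}\log^{9j}t\qquad(j\ge3),$$
and $R_t\le C_1t^{-1/2}\log^{13}t$.

The proof of (ii) uses neither the uniform explorers nor the choice of $H_N$. If we omit the former and take $H_N=\mathbb R^d$, it applies to any compact metric space of servers on which the features are continuous. In that setting it gives $L_\infty\le2$ almost surely. We have not optimized the constants or the logarithmic factors.

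*Proof sketch.* The mean deficit of the indices in period $n$ is $\widetilde O(n^{-1/2})$. By Lemma 4, that period reaches lag $j$ with probability $\widetilde O(n^{-j/2})$, which gives (ii). For (i), $H_N$ is eventually constant and all regular jobs then have width $\tau_N$. The pessimistic shifts cancel in the priority order, and the calculation of Section 3.3 applies. See Appendix B.

### 5.2 Lower Bounds

All instances below have one context and $\lambda=1/4$. Those in Theorems 6 and 7 also satisfy the stronger assumptions of earlier work, namely context-wise slack and a covariance lower bound.

**Theorem 6.** For each $j\ge1$ there is $c_j>0$ such that the following holds. For every $t>2j$, there are two instances with $d=K=2$, $S=1$ and $\epsilon=1/2$ on which every algorithm satisfies
$$\max_\nu\mathbb P_\nu(L(t)\ge j)\ge c_jt^{-j/2},\qquad \max_\nu\mathbb P_\nu\Big(\sup_{s\ge t}L(s)\ge j\Big)\ge c_j\min\{1,t^{1-j/2}\}.$$

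Every power of $t$ in Theorem 5(ii) is therefore optimal. The case $j=2$ shows that the time after which the lag stays at most one cannot be bounded uniformly over instances.

**Theorem 7.** Let $d=1$ and $S=2$, and let servers 1 and 2 have features $0$ and $1$.

(i) If an algorithm has $L_\infty<\infty$ almost surely when $\theta^*=1$, then it has $L_\infty\ge1$ almost surely when $\theta^*=-1$.

(ii) When $\theta^*=-1$, WISE has $L_\infty=\infty$ almost surely.

The regret bound of WISE does not depend on $K$. In contrast, Theorem 5(i) fails for a continuum of servers.

**Theorem 8.** Let the servers be $a\in[0,1]$, with $\phi(a)=(1,a,a^2)/2$. For $z\in[0,1]$, let $\theta^*=2(-z^2,2z,-1)$, so that $S=5$ and $\epsilon=1/2$ are admissible. There is an absolute constant $c>0$ such that every algorithm has $\mathbb P_z(L_\infty\ge2)\ge c$ for all but countably many $z$.

In this example, each observation that helps to separate two parameters carries a proportional risk of a double miss. Appendices C and D contain the proofs.

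## A Additional Related Work

**Queueing systems and learning.** Cumulative regret can be bounded when exploration is free. This holds for finitely many job classes on one server (Krishnasamy et al., 2018), and when servers can be probed while the queue is empty (Stahlbuhk et al., 2021). In CQB an empty round gives no feedback, and rates may be arbitrarily close. Stahlbuhk et al. also switch rules when a busy period becomes long, as our rescue does. Lee and Kim (2026) use busy periods to analyze cumulative regret without contexts.

**Sample-path guarantees for bandits.** Cowan and Katehakis (2020) study almost sure cumulative regret. Liu et al. (2024) bound the gap of the chosen action simultaneously in all rounds. Neither work considers a queue.

**Free exploration.** Hao et al. (2020) show that optimal actions provide enough information when their features span the space. We assume no such condition and instead identify a suitable subspace in the limit, in the spirit of Gold (1967). The $y^{-2}$ count in Section 3.3 is classical for sample means (Heyde, 1975).

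## B Proof of Theorem 5

Constants $c,C$ depend only on $d,S,\lambda,\epsilon$, and a subscript marks any further dependence. A quantity is *negligible in $n$* if it is at most $C_An^{-A}$ for every $A$.

### B.1 Proof of Lemma 4

By König's theorem, there are a set $J$ of jobs and a set $B$ of rounds that cover all edges, with $|J|+|B|$ equal to the size of a maximum matching. Define
$$r(p)=\#\{i<u:\ i\notin B,\ U_i\le p\}.$$
Give job $a$ the *level* $r(l_a)$ in the learner's queue. Give each job in the oracle's queue the level $r(p^*)$, where $p^*$ is its best rate. For $a\notin J$ the two levels agree, because no round outside $B$ has $U_i\in I_a$. Since $a\succeq b$ implies $l_a\ge l_b$, each policy always serves a job of the top level in its own queue.

Let $M(y)$ and $M^*(y)$ count the jobs of level at most $y$ in the two queues, and set
$$\Phi=\max_{y\ge-1}\,\big(M(y)-M^*(y)\big).$$
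Then $\Phi\ge\max\{0,L\}$, and $\Phi=0$ just before job $0$ arrives. An arrival raises $\Phi$ by at most one, and only if the job is in $J$. A service step raises $\Phi$ by at most one. It suffices to show that service in a round $i\notin B$ cannot raise $\Phi$.

Suppose it does. Then, for some $y$ attaining the maximum before service, the oracle completes a job of level $y^*\le y$ and the learner completes no job of level at most $y$. Let $a$ be the job served by the learner, and let $y_a$ be its level.

- If $y_a>y$, then $M(y_a)>M(y)$ and $M^*(y_a)=M^*(y)$.
- If $y_a<y^*$, then $M(y_a)=M(y)$ and $M^*(y_a)<M^*(y)$.

Both cases contradict the choice of $y$, so $y^*\le y_a\le y$. The oracle's success gives $r(U_i)\le y^*\le r(l_a)$. Since $r$ counts $U_i$, this forces $U_i\le l_a\le p_a$. The learner thus completes a job of level at most $y$, a contradiction. Hence $L\le\Phi\le|J|+|B|$. ∎

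### B.2 One Busy Period

An index $\iota$ is *valid* if $\mu(\iota)$ is at most the true rate of the assigned server. Its *deficit* is $p^*(x)-\mu(\iota)$.

**Lemma 9.** Condition on the past at the start of a busy period, before the context of job $0$ is drawn, and run the period without rescue. Suppose jobs $a\ge1$ are assigned by a fixed rule $(k(x),\iota(x))$ with $\lambda\,\mathbb E[1/p(X,k(X))]\le1-\epsilon/2$. Let $\ell$ be the length of the period and $L^{\max}$ its largest lag.

(i) $\mathbb P(\ell>u)\le Ce^{-cu}$.

(ii) Suppose all indices are valid. Let $\delta$ be the mean deficit of the rule and $\delta_0$ the deficit of job $0$. For any event $F$ determined by job $0$ and its assignment,
$$\mathbb P(F,\ L^{\max}\ge j)\le C_j\,\delta^{j-1}\,\mathbb E[(\delta_0+\delta)\mathbf 1_F].$$

(iii) Let $G(x,x')=\big(p^*(x)-p(x',k(x'))\big)^+\,\mathbf 1\{\iota(x')\ge\iota(x)\}$. For independent $X,X'\sim\mathcal D$,
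$$\mathbb P(\text{job 0 follows the rule},\ L^{\max}\ge2)\le C\,\mathbb E[G(X,X)^2+G(X,X')^2].$$

*Proof.* Condition further on job $0$ and on any $m$ of the variables $X_a,U_i$. The sum of $1/p_a$ over waiting jobs starts at most $1/\underline p$, and its increments are bounded by $1/\underline p$. Its drift is at most $-\epsilon/2$ in every nonempty round, except the at most $m$ rounds affected by the conditioning. The Azuma–Hoeffding inequality gives
$$\mathbb P(\ell>u\mid\text{job 0 and these } m\text{ variables})\le C_me^{-cu}.\tag{1}$$
Taking $m=0$ proves (i).

For (ii), validity gives $l_a\ge\mu(\iota_a)$. By Lemma 4, $L^{\max}\ge j$ requires distinct jobs $a_1,\dots,a_j$ and distinct rounds $i_1,\dots,i_j$, all less than $\ell$, such that $U_{i_h}\in(\mu(\iota_{a_h}),p^*_{a_h}]$ for each $h$. Fix such a tuple. By independence, these inclusions and $F$ hold with probability $\delta^{j-1}\mathbb E[\delta_0\mathbf 1_F]$ if job $0$ is used, and $\delta^j\,\mathbb P(F)$ otherwise. Multiply by (1), with $u$ the largest entry of the tuple. At most $(u+1)^{2j}$ tuples have largest entry $u$, so the sum over tuples converges.

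For (iii), we may assume that job $0$ always follows the rule. If $U_i\in I_a$, then $U_i\in(p_b,p_a^*]$ for some job $b$ with $\iota_b\ge\iota_a$. Given the contexts, this has probability $G(X_a,X_b)$. Take a union bound over two triples $(i,a,b)$ and $(i',a',b')$ with $i\ne i'$, and apply (1) as before. Finally, use $2G(X_a,X_b)G(X_{a'},X_{b'})\le G(X_a,X_b)^2+G(X_{a'},X_{b'})^2$. ∎

### B.3 Learning and the Number of Periods

For a sufficiently large $C$, call period $n$ *sound* if $\theta^*\in\mathcal C_n\cap\mathcal C_N$ and the regular rule has mean deficit at most $C\Lambda_n^8/\sqrt n$. Soundness is determined before $x_n$ is drawn.

**Lemma 10.** Period $n$ is sound except with probability negligible in $n$. In a sound period all indices are valid, and
$$\mathbb E[\delta_0\mathbf 1\{\text{job 0 is an explorer}\}\mid\text{past}]\le n^{-2/3}+4\Lambda_n^{-6}\tau_n.\tag{2}$$

*Proof.* Any $\theta,\theta'\in\mathcal C_n^+$ satisfy $|\langle\phi(x,k),\theta-\theta'\rangle|\le w_n(x,k)$. If $\theta^*\in\mathcal C_n\cap\mathcal C_N$, every index is therefore valid and lies within twice its width of the true logit. A candidate server falls short of the best logit by at most its own width plus that of a best server, which is also a candidate.

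Since $\mu$ is 1-Lipschitz, a widest explorer has deficit at most $4w_n(x)$. A uniform explorer has deficit at most $1$. This gives (2). Likewise, a regular job has deficit at most $4\max_{k\in Z_N(x)}w_N(x,k)$.

By Lemma 14, $\mathbb P(\theta^*\notin\mathcal C_i)\le e^{-\Lambda_i^2}$. We may thus assume that $N\ge2$ and $\theta^*\in\mathcal C_i$ for all $N/2\le i\le n$. For $N/2\le i<N$ and $\theta\in\mathcal C_N$,
$$\|\theta-\hat\theta_i\|_{V_i}\le\|\theta-\theta^*\|_{V_N}+\beta_i\le2\beta_N+\beta_i\le5\beta_i .$$
Hence $Z_N(x)\subseteq Z_i^+(x)$. Also $w_N(x,k)\le4w_i(x,k)$. So the regular deficit is at most $16w_i(x)$ for every such $i$.

Let $Y_i=\|\phi_i\|^2_{V_i^{-1}}\in[0,1]$, and let $\bar Y_i$ be its conditional mean before $x_i$ is drawn. A widest explorer has $100\beta_i^2Y_i\ge w_i(x_i)(w_i(x_i)-\tau_i)$. Multiplying by its selection probability gives
$$\bar Y_i\ge c\,\Lambda_i^{-6}i^{-1/2}\,\big(\mathbb E_X[w_i(X)]-\tau_i\big).$$
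The process $\exp\sum_i(\bar Y_i/2-Y_i)$ is a supermartingale, and $\sum_{i<N}Y_i\le2d\Lambda_N$ by Lemma 14. Thus $\sum_{i<N}\bar Y_i\le C\Lambda_N^2$ except with probability $e^{-\Lambda_N^2}$. On this event, some $i\in[N/2,N)$ has $\mathbb E_X[w_i(X)]\le C\Lambda_N^8/\sqrt N$. ∎

For $n\ge C$, a sound period meets the load condition of Lemma 9, because $1/p-1/p^*\le(p^*-p)/\underline p^2$. Its probability of needing a rescue is at most $Ce^{-c\Lambda_n^2}$, which is negligible. Lemma 9(ii) and (2) also give
$$\mathbb P(\text{period } n\text{ reaches lag } j\text{ before any rescue}\mid\text{past})\le C_j\big(\Lambda_n^8/\sqrt n\big)^j.\tag{3}$$

**Lemma 11.** Every busy period is almost surely finite. Except with probability negligible in $t$, all periods $n\ge\sqrt t$ are sound and end without rescue, and at least $n_t=\lfloor ct/\log^2t\rfloor$ periods end before round $t$.

*Proof.* Consider a rescue in period $n$. By Lemma 14, its confidence bounds hold in rounds $\sqrt u,\dots,u$, except with probability negligible in $u$. In such a round, the chosen server falls short of the job's best logit by at most $2\beta_i\|\phi_i\|_{V_i^{-1}}$. By Cauchy–Schwarz and Lemma 14, the shortfalls over the first $u$ rounds sum to at most $C\sqrt u\,\Lambda_u^2$.

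We use the workload potential $\sum_x1/p^*(x)$ of Bae and Lee (2026b), summed over waiting jobs. It starts at most $C\Lambda_n^2$ and has bounded increments. Its drift is at most $-\epsilon$ plus the shortfall divided by $\underline p$. By Azuma–Hoeffding, for $u\ge C\Lambda_n^2$ the rescue outlasts $u$ rounds with probability negligible in $u$. In particular, it ends.

The claim about periods $n\ge\sqrt t$ follows by summing negligible probabilities. Outside a further negligible event, each earlier rescue lasts at most $t^{1/4}$ rounds, and each of the first $t$ idle stretches lasts at most $\log^2t$ rounds. The first $n_t$ periods then end within $t^{3/4}+Cn_t\log^2t<t$ rounds, for small $c$ and large $t$. ∎

### B.4 Identifying the Subspace

Let $P_H$ denote orthogonal projection onto $H$.

**Lemma 12.** There are random variables $\zeta_N$ with $\mathbb E[\zeta_N^4]\le C$ for which the following holds almost surely. For some subspace $H$, some finite $B$ and all large $N$:

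(i) $H_N=H$, and for $\mathcal D$-almost every $x$, the set $Z_N(x)$ contains a best server with feature in $H$.

(ii) $w_N(x,k)=\tau_N$ whenever $\phi(x,k)\in H$.

(iii) $e_N:=\|P_H(\check\theta_N-\theta^*)\|\le B\zeta_N/\sqrt N$.

*Proof.* **The candidates converge.** By Borel–Cantelli, $\theta^*\in\mathcal C_N$ for all large $N$. Then $Z^*(x)\subseteq Z_N(x)$ for all $x$.

The features of the uniform explorers are i.i.d. with second moment $\Sigma=\mathbb E[K^{-1}\sum_k\phi(X,k)\phi(X,k)^\top]$. For large $N$, at least $N^{1/3}$ of them precede period $N$. By the strong law, $w_N(x,k)\to0$ whenever $\phi(x,k)$ lies in the range of $\Sigma$. This condition holds for all $k$ on a fixed set of contexts of full measure, which almost surely contains every $x_i$. For each $x$ in this set, $Z_N(x)=Z^*(x)$ eventually.

**The subspace stabilizes.** Let $r$ be the least dimension of $\operatorname{span}\{\phi(x_i,k_i):i\ge1\}$ over sequences in $\prod_iZ^*(x_i)$. The minimizers form a compact set in the product topology, so there is a lexicographically first one, $k^*$. Let $H$ be its span. For large $N$, the truncation of $k^*$ is feasible in the definition of $H_N$, so $\dim H_N\le r$.

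Given any subsequence of the $N$, pass to a further one along which the selected sequences converge coordinatewise to some $k$. Then $k\in\prod_iZ^*(x_i)$. Its span is generated by finitely many terms, so it is eventually contained in $H_N$. Its dimension is at least $r$, so it equals $H_N$ and has dimension $r$. The truncation of $k^*$ is therefore also a minimizer at stage $N$, which forces $k\le k^*$ lexicographically. Since $k$ is a minimizer, $k=k^*$. It follows that $H_N=H$ for all large $N$.

Call a subspace *sufficient* if it contains a best feature for almost every context. If a span of finitely many observed features is not sufficient, then almost surely some later $x_i$ has no best feature in it. There are countably many such spans, and $H$ is one of them. Hence $H$ is sufficient, which proves (i).

**Information grows linearly.** Fix a deterministic sufficient subspace of least dimension. It almost surely contains a best feature of every $x_i$, so its dimension is at least $r$. Thus no proper subspace of $H$ is sufficient. Define
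$$c_H=\min_{v\in H,\ \|v\|=1}\ \mathbb E_X\Big[\min_{k\in Z^*(X):\ \phi(X,k)\in H}\langle\phi(X,k),v\rangle^2\Big],$$
with $c_H=1$ if $H=\{0\}$. The expectation is continuous in $v$. If it vanished at $v$, then $H\cap v^\perp$ would be sufficient. So $c_H>0$.

Summing over the observations used for $\check\theta_N$, put
$$M_N=\sum_i\phi_i\phi_i^\top,\qquad \xi_N=\sum_i\big(D_i-\mu(\langle\phi_i,\theta^*\rangle)\big)\phi_i.$$
For large $N$, all these features lie in $H$. The exploration probability and $\mathcal D\{x:Z_{N/2}(x)\ne Z^*(x)\}$ both tend to zero. So, uniformly over unit $v\in H$, each period in $[N/2,N)$ contributes at least $c_H-o(1)$ to $v^\top M_Nv$ in conditional mean. The martingale strong law, applied entrywise, gives $M_N\succeq(c_HN/4)P_H$ eventually.

Since $V_N\succeq\kappa I+M_N$, every feature $\phi\in H$ has $10\beta_N\|\phi\|_{V_N^{-1}}\le C\Lambda_N/\sqrt{c_HN}$. This is below $\tau_N$ for large $N$, proving (ii).

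On $\mathcal B$, the loss defining $\check\theta_N$ has Hessian at least $M_N/\kappa$. Its gradient at $\theta^*$ is $-\xi_N\in H$. First-order optimality over the convex set $\mathcal C_N\ni\theta^*$ yields
$$\kappa^{-1}\|\check\theta_N-\theta^*\|_{M_N}^2\le\langle\xi_N,\check\theta_N-\theta^*\rangle\le\|\xi_N\|\,e_N .$$
This gives (iii) with $B=4\kappa/c_H$ and $\zeta_N=\|\xi_N\|/\sqrt N$. Azuma–Hoeffding gives $\mathbb E[\zeta_N^4]\le C$. ∎

### B.5 Proof of Theorem 5

**Part (ii).** We may take $t$ large and discard the negligible event of Lemma 11. A positive lag occurs only during a busy period, and every period that meets $[t,\infty)$ has number at least $n_t$. Summing (3) over $n\ge n_t$ gives the second bound.

A period that contains round $t$ starts in one of the last $\lceil\Lambda_t^2\rceil$ rounds. Applying (3) at each possible starting round gives
$$\mathbb P(L(t)\ge j)\le C_j\log^2t\,\big(\log^9t/\sqrt t\big)^j,$$
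which implies the first bound. Finally, $L(t)\le Q(t)\le\lceil\Lambda_t^2\rceil$ outside the negligible event, and $L(t)\le t$ always. The case $j=1$ then bounds $R_t$.

**Part (i).** By the conditional Borel–Cantelli lemma, it suffices to show that the conditional probabilities of reaching lag two in period $n$ have an almost surely finite sum. All late periods are sound, and their rescue probabilities are summable. We may assume the conclusions of Lemma 12.

For almost every $x$, the regular index is $\iota(x)=\langle\phi(x,k(x)),\check\theta_N\rangle-\tau_N$. Moreover, $k(x)$ is selected from a set of servers with features in $H$ that includes a best server $k^*(x)$. Hence
$$\langle\phi(x,k^*(x)),\check\theta_N\rangle\le\iota(x)+\tau_N.\tag{4}$$
Since $k^*(x)$ has width $\tau_N$, the regular deficit is at most $2\tau_N$. By Lemma 9(ii) and (2), the probability that job $0$ is an explorer and the period reaches lag two is at most
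$$C\tau_n\big(n^{-2/3}+\Lambda_n^{-6}\tau_n\big)=C\Lambda_n^2n^{-7/6}+\frac{C}{n\Lambda_n^2}.$$
This is summable.

It remains to treat a regular job $0$. If $\iota(x')\ge\iota(x)$, then (4) gives
$$\langle\phi(x,k^*(x)),\theta^*\rangle\le\langle\phi(x',k(x')),\theta^*\rangle+2e_N.$$
As $\dot\mu\le1/4$, we get $G(x,x')\le e_N$. Also, $G(x,x')$ is either zero or one of the $K$ numbers $p^*(x)-p(x',k)$.

Let $\omega$ be the sum over $k$ of the laws of $p^*(X)-p(X,k)$ and $p^*(X)-p(X',k)$, restricted to $(0,1]$. This is a deterministic measure of mass at most $2K$. By Lemma 9(iii), periods $N,\dots,2N-1$ together contribute at most
$$CN\int y^2\,\mathbf 1\{y\le B\zeta_N/\sqrt N\}\,\omega(dy).$$
For a fixed integer $B$ and any $y>0$, Markov's inequality gives
$$\mathbb E\sum_NNy^2\,\mathbf 1\{y\le B\zeta_N/\sqrt N\}\le\sum_N\min\Big\{Ny^2,\ \frac{CB^4}{Ny^2}\Big\}\le CB^2,$$
because $N$ runs over powers of two. Integrating against $\omega$ shows that the sum of the contributions is almost surely finite for every integer $B$. It is therefore finite for the random $B$ of Lemma 12. ∎

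## C Proofs of Theorems 6 and 8

We use a sequential form of Le Cam's two-point method. Consider two instances $\nu,\nu'$ that differ only in $\theta^*$, each with one context, $\lambda=1/4$ and $p^*=1/2$. Since no server has rate above $1/2$, induction gives $L(t)\ge0$. Let $g(k)$ and $g'(k)$ be the gaps $1/2-p(k)$ in the two instances. We include the algorithm's whole random seed in its initial history.

Fix $j$. For a nonempty round $i$, let $E_i$ be the event that, in rounds $i,\dots,i+2j-2$:

- a job arrives in every round,
- the learner fails in every round, and
- at least $j$ rounds have $U\le1/2$.

On $E_i$ we have $L(i+2j-1)\ge j$. Indeed, the oracle completes a job in each of those $j$ rounds, except possibly in round $i$ if its queue is empty. In that case $L(i)\ge1$ already.

Let $q_i$ and $q_i'$ be the conditional probabilities of $E_i$ given the past, set to zero on empty rounds. Both are functions of the learner's history. That history also determines the $2j-1$ servers that the learner would use along the path of arrivals and failures. Each arrival has probability $1/4$, each failure at least $1/2$, and a miss on server $k$ has probability $g(k)$. So, for any $j$ positions along this path, with servers $k^{(1)},\dots,k^{(j)}$,
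$$q_i\ge8^{-2j}\prod_{m=1}^jg(k^{(m)}),\tag{5}$$
and likewise for $q_i'$ and $g'$.

**Lemma 13.** Let $v(k)$ bound the squared difference between the two logits of server $k$, with $0<\inf v\le\sup v\le1/t$. Suppose $q_i+q_i'\ge y\,v(k_i)$ on every nonempty round, where $k_i$ is the server used. Then one of the two instances satisfies
$$\mathbb P\Big(\sup_{s\ge t}L(s)\ge j\Big)\ge\min\Big\{\frac18,\ \frac{y}{32j}\Big\}.$$

*Proof.* Let $\sigma$ be the first round with $\sum_{i=t}^\sigma v(k_i)\mathbf 1\{Q(i)>0\}\ge1$. It is almost surely finite. The attempts before round $\sigma$ have total $v$ at most $2$. By Lemma 15 and the chain rule, the two laws of the history at the start of round $\sigma$ have relative entropy at most $1/4$. By Pinsker's inequality, their total variation distance is below $1/2$.

Every such history has $\sum_{i=t}^\sigma(q_i+q_i')\ge y$. After swapping the instances if necessary, $\mathbb P_\nu(\sum_{i\ge t}q_i\ge y/2)\ge1/4$.

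Let $T$ be the first $i\ge t$ for which $E_i$ occurs, and let $\pi=\mathbb P_\nu(T<\infty)$. The event $\{T>i-2j+1\}$ is determined before round $i$. It holds together with $E_i$ for at most $2j-1$ values of $i\ge t$, and for none if $T=\infty$. Therefore
$$(2j-1)\pi\ge\mathbb E_\nu\sum_{i\ge t}q_i\mathbf 1\{T>i-2j+1\}\ge\frac y2\Big(\frac14-\pi\Big).$$
If $\pi\le1/8$, this gives $\pi\ge y/(32j)$. ∎

Below we use $1/2-\mu(-u)\ge u/6$ for $u\in[0,1]$.

**Proof of Theorem 6.** Let the features be $(1,0)$ and $(0,1)$. Let the parameters be $(0,-h)$ and $(-h,0)$, with $h=t^{-1/2}$. In any sequence of $2j-1$ choices, some server appears $j$ times, and it has gap at least $h/6$ in one of the instances. By (5),
$$q_i+q_i'\ge8^{-2j}(h/6)^j$$
on every nonempty round. Lemma 13 with $v\equiv h^2$ and $y=8^{-2j}6^{-j}h^{j-2}$ proves the second bound.

For the first bound, take $i=t-2j+1\ge2$. The two laws of the history before the arrival in round $i-1$ have total variation distance at most $1/2$. That arrival occurs independently with probability $1/4$ and makes round $i$ nonempty. Hence
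$$\mathbb P_\nu(E_i)+\mathbb P_{\nu'}(E_i)\ge\tfrac18\,8^{-2j}(h/6)^j.$$
Since $E_i$ implies $L(t)\ge j$, the proof is complete. ∎

**Proof of Theorem 8.** Server $a$ has logit $-(a-z)^2$, so its gap is at least $(a-z)^2/6$. Fix $t$ and two parameters with $0<h=|z-z'|\le1/(2\sqrt t)$. Let $D(a)=\max\{|a-z|,|a-z'|\}$. The two logits of $a$ differ by at most $2hD(a)$, so we may take $v(a)=4h^2D(a)^2\in[h^4,1/t]$.

Let $j=2$, and let $a$ be the first of the three servers along the path.

- If $D(a)\ge2h$, then $a$ has gap at least $D(a)^2/24$ in both instances. The second server has gap at least $h^2/24$ in at least one instance.
- If $D(a)<2h$, then two of the three positions have gap at least $h^2/24$ in the same instance.

In both cases, (5) gives $q_i+q_i'\ge y\,v(a)$ for an absolute $y>0$. By Lemma 13, there is an absolute $c>0$ such that distinct points of
$$\mathcal Z_t=\Big\{z:\ \mathbb P_z\Big(\sup_{s\ge t}L(s)\ge2\Big)<c\Big\}$$
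are more than $1/(2\sqrt t)$ apart. So each $\mathcal Z_t$ is finite. If $\mathbb P_z(L_\infty\ge2)<c$, then $z\in\mathcal Z_t$ for some $t$. There are only countably many such $z$. ∎

## D Proof of Theorem 7

With one context, $L(t)\ge0$ for all $t$. Write $p=\mu(-1)$.

**Part (i).** Let $\theta^*=1$. Almost surely, there are arbitrarily long and arbitrarily late runs of rounds with an arrival and $1/2<U_t\le\mu(1)$. If server 2 is used only finitely often, these runs make the lag unbounded. So, for each $T$, the event that server 2 is never used after round $T$ has probability zero.

On this event, at most $T$ observations have a law that depends on $\theta^*$, and their likelihood ratio is bounded. The event is therefore also null when $\theta^*=-1$. In that instance, server 2 is almost surely used infinitely often. Each use is a miss with conditional probability $1/2-p$, and a miss leaves $L\ge1$. The conditional Borel–Cantelli lemma gives $L_\infty\ge1$.

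**Part (ii).** Here $\hat\theta_i$ and $\beta_i$ denote the estimator and radius of WISE after round $i$. The radius increases to infinity. Let $n_i$ count the uses of server 2, and set
$$b_i=\hat\theta_i+\min\{2,\ \beta_i/\sqrt{\kappa+n_i}\}.$$

WISE intersects its confidence intervals within each epoch. It discards pairs whose upper endpoint is below the largest lower endpoint, and serves a widest remaining pair. By Lemma 9 of Bae and Lee (2026b), all its confidence sets from round $t_1$ on contain $\theta^*$ with probability at least $1-(t_1+1)^{-2}$. So, almost surely, its intervals contain the true rates in all late epochs.

In such an epoch, the interval of server 1 is $\{1/2\}$, and that of server 2 contains $p<1/2$. Hence WISE selects server 2 exactly when its upper endpoint is at least $1/2$. Since $\hat\theta_i\ge-2$, this means that $b_i\ge0$ for every round $i$ entering the current intersection.

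Server 2 is used infinitely often. Otherwise $b_i\ge0$ for all large $i$, and it would be used in every late nonempty round.

Let $s_i$ count its successes. By the strong law, $s_i/n_i\to p$. So $\hat\theta_i$ eventually solves $n_i\mu(\theta)+\theta=s_i$, and $\hat\theta_i\to-1$. By the mean value theorem, one more outcome $D$ after $n$ uses changes the estimate by
$$\frac{D-p+o(1)}{np(1-p)}.$$
The second term of $b_i$ falls by at most $1/n$ per use. We have $1/p>3$ and $1/(1-p)<2$. Thus, over any fixed number of uses starting from a large $n$, each success raises $b_i$ by at least $2/n$ and each failure lowers it by at most $3/n$.

Fix $j$. Starting at a round in which server 2 is selected, consider the event that:

- each of the next $3j$ rounds has an arrival,
- the first $2j$ of them have $U\le p$, and
- the last $j$ have $p<U\le1/2$.

This event has a fixed positive conditional probability. Applying the conditional Borel–Cantelli lemma along uses at least $3j$ rounds apart shows that it occurs infinitely often.

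At each late occurrence, $b_i$ stays nonnegative throughout. An epoch boundary only removes intervals from the intersection, so WISE uses server 2 in all $3j$ rounds. In the last $j$ rounds it fails while the oracle succeeds, and the lag reaches at least $j$. Since $j$ was arbitrary, $L_\infty=\infty$. ∎

## E Auxiliary Lemmas

**Lemma 14** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11; Bae and Lee, 2026b, Appendix E). Let $\phi_i$ be adaptively chosen with $\|\phi_i\|\le1$. Let $D_i$ be conditionally Bernoulli with mean $\mu(\langle\phi_i,\theta^*\rangle)$, where $\theta^*\in\mathcal B$. Define $V_n$ and $\hat\theta_n$ as in Section 4. With probability at least $1-\delta$,
$$\|\hat\theta_n-\theta^*\|_{V_n}\le\frac\kappa2\sqrt{d\log\Big(1+\frac n{d\kappa}\Big)+2\log\frac1\delta}+\sqrt\kappa S.$$
On every sample path, $\sum_{i\le n}\|\phi_i\|^2_{V_i^{-1}}\le2d\log(1+n/(d\kappa))$.

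**Lemma 15** (Bae and Lee, 2026b, Appendix C). For real $z,z'$, the relative entropy between Bernoulli laws with means $\mu(z)$ and $\mu(z')$ is at most $(z-z')^2/8$.
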